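\documentclass[a4paper]{amsart}
\usepackage{times}
\usepackage{amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\SetS}{\mathcal{S}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\OPT}{\mathit{OPT}}

\begin{document}
\title[A short proof for generalized min-sum set cover]{A short proof of a
randomized 27-approximation for generalized min-sum set cover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Skutella and Williamson proved that the generalized min-sum set cover problem
has a randomized polynomial-time algorithm with expected performance guarantee
below $27.78$. We give a short proof of this result, using a simpler algorithm
and obtaining the constant~$27$. The analysis consists of one counting argument
and one linear recurrence. Its only probabilistic tools are independence and
linearity of expectation.
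\end{abstract}

\maketitle

\section{Introduction}

An instance of the generalized min-sum set cover problem consists of an
$n$-element universe~$U$, a family $\SetS$ of $m$ subsets of~$U$, and an integer
requirement $1\le K(S)\le |S|$ for every $S\in\SetS$. We say that $O\subseteq U$
\emph{covers} $S$ if $|O\cap S|\ge K(S)$. Given an ordering of~$U$, write $C_S$
for the length of its shortest prefix that covers~$S$. We seek an ordering of
minimum cost $\sum_{S\in\SetS}C_S$, and we denote this minimum by $\OPT$. The
problem is due to Azar, Gamzu, and Yin~\cite{AGY}. Its two extreme cases are
min-sum set cover~\cite{FLT}, where $K(S)=1$, and min-latency set
cover~\cite{HL}, where $K(S)=|S|$.

The first constant performance guarantee, $485$, was obtained by Bansal, Gupta,
and Krishnaswamy~\cite{BGK}, and Skutella and Williamson~\cite{SW} lowered it to
$27.78$. Smaller constants have since been reached with more machinery. Im,
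Sviridenko, and van der Zwaan~\cite{ISZ} get $12.4$ from a configuration linear
program and preemptive schedules. Bansal, Batra, Farhadi, and
Tetali~\cite{BBFT} get $4.642$, and Bhangale and Zhang~\cite{BZ} get $4.509$,
from a kernel transformation and specially developed tail bounds. Sheng, Xu, and
Zhang~\cite{SXZ} combine two kernels nonlinearly to get~$4$, which is optimal
unless $\mathrm{P}=\mathrm{NP}$~\cite{FLT}. The aim of this note is a short
proof of the guarantee of Skutella and Williamson. Their theorem is worded for
their own rounding procedure. We use a different one, and prove that its
expected cost is at most $27\cdot\OPT$ on every instance.

To explain what becomes simpler, we recall the two closest proofs, those
in~\cite{BGK} and~\cite{SW}. Both use a time-indexed relaxation, which assigns
elements fractionally to positions and imposes knapsack cover
inequalities~\cite{CFLP} on every prefix. We will need only one prefix at a
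time. For real $t\ge0$, let $\LP(t)$ be the following linear program, in which
$x_e$ stands for ``$e$ has position at most~$t$'' and $y_S$ stands for
``$C_S\le t$'':
\begin{align}
\min\quad&\sum_{S\in\SetS}(1-y_S)\notag\\
\text{s.t.}\quad&\sum_{e\in U}x_e\le\lfloor t\rfloor,\notag\\
&\sum_{e\in S\setminus A}x_e\ge\bigl(K(S)-|A|\bigr)\cdot y_S
  &&\text{for all $S\in\SetS$, $A\subseteq S$},\label{eq:kc}\\
&x_e,y_S\in[0,1]&&\text{for all $e\in U$, $S\in\SetS$}.\notag
\end{align}
Among the constraints~\eqref{eq:kc} for a given~$S$, the one with
$A=\{e\in S:x_e>y_S\}$ has the least slack. Hence separation is easy, and
$\LP(t)$ can be solved in polynomial time.

The algorithm of~\cite{BGK} rounds prefixes of doubling length in independent
stages, and it truncates any stage that selects too many elements. Its analysis
waits for the time at which $y_S$ passes $1/2$ and applies tail bounds to the
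stages after that time. Skutella and Williamson replace the stages by
$\alpha$-point rounding of a transformed fractional solution. They bound the
load of this solution, apply a Chernoff bound at every doubling of a threshold
time, and convert times into positions. This gives about~$55$. They reach
$27.78$ by drawing the threshold at random, coupling the scaling factor to it,
and tuning a parameter numerically.

We return to the independent stages of~\cite{BGK}, without truncation. The main
point is that a stage fails to cover $S$ with probability at most
$\frac13+(1-y_S)$, whatever the value of~$y_S$. Since $1-y_S$ is exactly what
the linear program pays for~$S$, we can add this bound over all sets and obtain
a recurrence for the expected number of uncovered sets. The transformed
solution, the $\alpha$-points, the threshold times, the Chernoff bound, and the
random parameters are then all unnecessary.

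The individual tools have precedents. Scaling up $x$ and applying~\eqref{eq:kc}
with $A$ the set of surely selected elements comes from~\cite{BGK}. Our counting
argument proves $\E[X]\cdot\Pr[X<k]\le k$ for a sum $X$ of independent
indicators and a positive integer~$k$. This is a standard consequence of size
biasing; see Arratia and Baxendale~\cite{AB} for tail bounds obtained in that
way. Recurrences like ours come from the study of minimum latency
tours~\cite{CGRT}, and Im, Nagarajan, and van der Zwaan~\cite{INZ} used one to
simplify the analysis of submodular ranking. What we add is the observation that
this weak tail bound fits such a recurrence directly, and that the two together
already give~$27$. The next section uses none of the cited results.

\section{The Algorithm and Analysis}

Let $L(t)$ be the optimal value of $\LP(t)$. The function $L$ is nonnegative and
nonincreasing. For $t<1$ we have $L(t)=m$, since $x=0$ forces $y=0$. If $C^*_S$
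denotes the cover time of $S$ in an optimal ordering, then that ordering gives a
$0/1$ solution of $\LP(t)$ of value $|\{S:C^*_S>t\}|$. Consequently,
\begin{equation}\label{eq:lower}
\int_0^\infty L(t)\,dt\le\sum_{S\in\SetS}C^*_S=\OPT.
\end{equation}

We first analyze a single stage.

\begin{lemma}\label{lem:stage}
Let $(x,y)$ be feasible for $\LP(t)$, and let $O$ contain each $e\in U$
independently with probability $\min\{1,3x_e\}$. Then $\E[|O|]\le3t$, and for
every $S\in\SetS$,
\[
\Pr[\text{$O$ does not cover $S$}]\le\tfrac13+(1-y_S).
\]
\end{lemma}

\begin{proof}
The first claim follows from $\sum_e x_e\le t$. For the second, let $q$ be the
probability in question, and put
\[
A:=\{e\in S:3x_e\ge1\},\qquad B:=S\setminus A,\qquad k:=K(S)-|A|.
\]
Since $A\subseteq O$, we have $q=\Pr[|O\cap B|<k]$. If $k\le0$ then $q=0$, so
assume $k\ge1$.

Call $e\in B$ \emph{marked} if $O$ contains $e$ and fewer than $k$ other
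elements of~$B$. These two conditions are independent, and the second holds
whenever $|O\cap B|<k$. Thus $e$ is marked with probability at least
$3x_e\cdot q$. On the other hand, at most $k$ elements are ever marked: they all
lie in $O\cap B$, and $|O\cap B|\le k$ as soon as there is one. Taking
expectations and using~\eqref{eq:kc}, we get
\[
k\ge3q\sum_{e\in B}x_e\ge3q\cdot k\cdot y_S.
\]
Hence $q\,y_S\le\frac13$, and so $q=q\,y_S+q\,(1-y_S)\le\frac13+(1-y_S)$.
\end{proof}

\paragraph{\bf Algorithm:}
Write $t_i:=(3/2)^i$ for all integers~$i$, and let $\ell\ge0$ be the smallest
index with $t_\ell\ge n$. For $i=0,\dots,\ell-1$, compute an optimal solution of
$\LP(t_i)$ and round it to a set $O_i$ as in Lemma~\ref{lem:stage},
independently of the other stages. Set $O_\ell:=U$. List the elements of
$O_0,O_1,\dots,O_\ell$ stage by stage, in any order within a stage, skipping
those already listed.

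\medskip
The algorithm solves $O(\log n)$ linear programs, so it runs in polynomial time.

\begin{theorem}\label{thm:main}
On every instance of the generalized min-sum set cover problem, the algorithm
returns an ordering of expected cost at most $27\cdot\OPT$.
\end{theorem}

\begin{proof}
For $0\le i\le\ell$, let $R_i$ be the family of those $S\in\SetS$ that are not
covered by any single one of $O_0,\dots,O_{i-1}$. Put
\[
r_i:=\E[|R_i|]\qquad\text{and}\qquad W:=\sum_{i=0}^{\ell}t_i\,r_i.
\]
If $O_j$ is the first stage that covers~$S$, then $C_S\le|O_0|+\dots+|O_j|$, and
$S$ belongs to each of $R_0,\dots,R_j$. Therefore
$\sum_S C_S\le\sum_{i=0}^{\ell}|O_i|\cdot|R_i|$. Now $O_i$ is independent
of~$R_i$, and $\E[|O_i|]\le3t_i$ (also for $i=\ell$, as $n\le t_\ell$). It
follows that
\begin{equation}\label{eq:cost}
\E\Bigl[\sum_{S\in\SetS}C_S\Bigr]\le3W.
\end{equation}

To bound $W$, let $1\le i\le\ell$ and let $(x,y)$ be the solution rounded in
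stage $i-1$. By independence and Lemma~\ref{lem:stage},
\begin{align*}
\Pr[S\in R_i]
&=\Pr[S\in R_{i-1}]\cdot\Pr[\text{$O_{i-1}$ does not cover $S$}]\\
&\le\tfrac13\Pr[S\in R_{i-1}]+(1-y_S).
\end{align*}
Summing over $S$ gives
\begin{equation}\label{eq:rec}
r_i\le\tfrac13\,r_{i-1}+L(t_{i-1}).
\end{equation}
With $r_{-1}:=0$, this holds for $i=0$ too, because $r_0=m=L(2/3)$.
Multiply~\eqref{eq:rec} by $t_i=\frac32\,t_{i-1}=\frac92\,(t_{i-1}-t_{i-2})$ and
sum over $i=0,\dots,\ell$. Since $L$ is nonincreasing, we obtain
\[
W\le\frac W2+\frac92\sum_{i=0}^{\ell}(t_{i-1}-t_{i-2})\,L(t_{i-1})
\le\frac W2+\frac92\int_0^\infty L(t)\,dt.
\]
Thus $3W\le27\int_0^\infty L(t)\,dt$, and the theorem follows
from~\eqref{eq:lower} and~\eqref{eq:cost}.
\end{proof}

We remark that the factor $27$ also holds against the time-indexed relaxation
of~\cite{BGK,SW}. The prefixes of a solution to that relaxation are feasible for
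$\LP(0),\dots,\LP(n-1)$, and its value is the sum of their values. This sum is
at least $\sum_{t=0}^{n-1}L(t)=\int_0^\infty L(t)\,dt$.

\end{document}
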